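# Rapid Mixing of the Simplicial Vertex Chain on Chordal Graphs of Any Fixed Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Bezáková proposed sampling connected labeled chordal graphs of treewidth at most $r$ by repeatedly reattaching a simplicial vertex to a clique. Their mixing analysis covers only trees with a prescribed number of leaves. We prove rapid mixing on the whole state space for every fixed $r$, with an exponent independent of $r$. When the new clique is chosen uniformly, the chain on $n$-vertex graphs has relaxation time $O(n^{2.38})$ and mixing time $O(n^{3.38})$. We also prove that both times are $\Omega(n^{2.26})$. For $r=1$ this is the original chain. For $r\ge 2$ it makes the same moves with adjusted probabilities, because the original probabilities do not preserve the uniform distribution.

## Introduction

Exact inference in a graphical model is efficient when the underlying graph is chordal and has small treewidth, so uniformly random graphs of this kind are natural test inputs. Sun and Bezáková (2020) introduced a simple Markov chain for generating them. They sketched a mixing bound for its restriction to trees with $k$ leaves and left the general case open.

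Later work used counting. Hébert-Johnson, Lokshtanov, and Vigoda (2023) gave an exact sampler that takes $O(n^7)$ arithmetic operations for any treewidth bound, and noted how little is known about the chain's mixing time. Castellví et al. (2023) found the asymptotic number of chordal graphs of fixed treewidth. We know of no earlier polynomial mixing bound for these moves when $r\ge2$.

We prove such a bound for every fixed $r$, once the transition probabilities are adjusted to make the chain symmetric. We also determine the exponent of the relaxation time to within $0.12$. The exact exponent remains open.

The upper bound builds on the growth of uniform trees one leaf at a time (Luczak and Winkler 2004), which Caraceni and Stauffer (2020) used to analyze leaf moves on plane trees. We replace the growth coupling by a signed flow that needs only asymptotic counts. The integral that controls its cost is modeled on one of Caraceni, Curien, and Stephenson (2024) for binary trees. The lower bound adapts a nonrigorous calculation of Perrupato and Rizzo (2022) for constrained spin systems on trees. The constant $\alpha$ below, and the two kinds of events that produce it, come from that calculation.

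## Brief Preliminaries

Fix $r\ge1$. Call a graph *admissible* if it is chordal and has no clique of more than $r+1$ vertices. Let $\Omega_n$ be the set of connected admissible graphs on $\{1,\dots,n\}$. A vertex is *simplicial* if its neighborhood is a clique. We write $\lesssim$ and $\asymp$ for bounds up to constants that may depend on $r$ and on fixed parameters such as $\varepsilon$. Throughout, $n$ is sufficiently large.

Gluing admissible graphs along a clique gives an admissible graph, and an admissible graph on $m$ vertices has $O(m)$ cliques. We use three more facts about chordal graphs.

- A vertex adjacent to both ends of an induced path, and not on it, is adjacent to the whole path. Otherwise there would be a chordless cycle.
- Every clique other than the whole graph misses some simplicial vertex (Dirac 1961).
- Every nonsimplicial vertex lies on an induced path between two simplicial vertices (Farber and Jamison 1986).

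The *relaxation time* $t_{\rm rel}$ is the inverse spectral gap. The *mixing time* $t_{\rm mix}$ is the number of steps needed to reach total variation distance $1/4$ from the worst start. A symmetric chain on $\Omega_n$ with nonnegative eigenvalues satisfies (Levin and Peres 2017)
$$t_{\rm rel}-1\lesssim t_{\rm mix}\lesssim t_{\rm rel}\log|\Omega_n|.$$

## Results

Sun and Bezáková propose as the new neighborhood a random nonempty subset of a uniform $r$-set. If the subset is uniform, a given $d$-set is proposed with probability $q_d\propto\binom{n-1-d}{r-d}$. Their chain is then reversible for the weight $\prod_i q_{d_i}$, where the $d_i$ are the degrees seen when $n-1$ simplicial vertices are deleted in turn. (These degrees are the nonzero roots of the chromatic polynomial, so the weight is well defined.) Since $q_2/q_1=(r-1)/(n-2)$, the weight is not uniform for $r\ge2$. We therefore use the following rule, which agrees with theirs for $r=1$.

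**Algorithm 1** One step from $G\in\Omega_n$

```
Draw a uniform vertex u.
if u is simplicial then
    Draw a uniform clique W of G - u with 1 <= |W| <= r.
    Make W the neighborhood of u.
```

The transition matrix $\mathsf P$ is an average of $n$ orthogonal projections, so it is symmetric with nonnegative eigenvalues. Let $\alpha=0.39526\ldots$ be the root in $(0,1/2)$ of $\Gamma(1-\alpha)^2/\Gamma(1-2\alpha)=1/2$.

**Theorem 1.** *For every fixed $r\ge1$ and $\varepsilon>0$, Algorithm 1 satisfies*
$$n^{1+1/(2\alpha)-\varepsilon}\lesssim t_{\rm rel}\lesssim n^{19/8+\varepsilon},\qquad t_{\rm mix}\lesssim n^{27/8+\varepsilon}.$$

Here $1+1/(2\alpha)=2.2649\ldots$ and $19/8=2.375$. One may instead propose a uniform nonempty set of at most $r$ other vertices and reject non-cliques. This multiplies every move probability by $\Theta(n^{1-r})$, and the three bounds by $n^{r-1}$.

We do not use the $O(kn\log n)$ bound stated by Sun and Bezáková for trees with $k$ leaves. That bound cannot hold for $k=3$: a tree with three long legs has probability $O(n^{-2})$ of making a move that keeps three leaves.

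Given $f:\Omega_n\to\mathbb R$ and a simplicial vertex $u$, let $f(G-u)$ be the average of $f$ over the $\Theta(n)$ reattachments of $u$. Set $\nabla_uf(G)=f(G)-f(G-u)$, and set $\nabla_uf(G)=0$ for nonsimplicial $u$. Then
$$\mathcal E(f):=\mathbb E\sum_u(\nabla_uf)^2=n\langle f,(I-\mathsf P)f\rangle\asymp\frac1{n|\Omega_n|}\sum_{\text{moves }G\to G'}(f(G)-f(G'))^2.\tag{1}$$
Thus $t_{\rm rel}=n\max_f\operatorname{Var}(f)/\mathcal E(f)$.

**Decomposing the graphs.** A *branch* at a nonempty clique $K$, its *root*, is an admissible graph on $K\sqcup A$ in which $A$ is nonempty and connected and every vertex of $K$ has a neighbor in $A$. We refer to the branch as $A$, and its size is $|A|$. Its *link* is the set of vertices of $A$ adjacent to all of $K$. Its *children* are the components left in $A$ when the link is deleted. Its *descendants* are $A$, its children, their children, and so on.

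A *bundle* over a family of cliques, called *slots*, is a possibly empty set of disjoint, mutually nonadjacent branches rooted at slots. We need only the families
$$\mathcal S(K,L)=\{Q\subseteq K\cup L:\ Q\cap L\ne\emptyset,\ |Q|\le r\},$$
where $K\sqcup L$ is a clique and $L\neq\emptyset$. For example, a graph in $\Omega_n$ is a vertex $o$ together with a bundle over $\mathcal S(\emptyset,\{o\})$. A *piece* is a branch or a bundle. Pieces fall into finitely many *classes*, according to $|K|$ and, for bundles, $|L|$. Deleting a simplicial vertex from a piece leaves a piece of the same class, or the empty piece.

**Lemma 1.** *Let $A$ range over the branches at $K$.*

*(a) The link is nonempty. In particular, $|K|\le r$.*

*(b) Pairs $(A,L)$, with $L$ a nonempty clique in the link, correspond bijectively to pairs $(L,F)$, with $1\le|L|\le r+1-|K|$ and $F$ a bundle over $\mathcal S(K,L)$.*

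*(c) Pairs $(A,X)$, with $X$ a child, correspond bijectively to tuples $(L,F,S,X)$, with $(L,F)$ as in (b), $L\subseteq S\subsetneq K\cup L$, and $X$ a branch at $S$.*

*Proof.* (a) Choose $w\in A$ with the most neighbors in $K$. If it misses $z\in K$, take a shortest path from $w$ to $z$ through $A$. Every neighbor of $w$ in $K$ is adjacent to the whole path. The vertex preceding $z$ then has more neighbors in $K$ than $w$, a contradiction.

(b) Each component of $A-L$ has its neighborhood inside $K\cup L$. This neighborhood meets $L$ because $A$ is connected, and has size at most $r$ by (a). Gluing gives the inverse map.

(c) Let $S$ be the neighborhood of $X$. Two nonadjacent vertices of $S$ would both lie in the link, and an induced path joining them through $X$ would then lie in the link too. So $S$ is a clique. The set $L=S\setminus K$ is nonempty because $A$ is connected, and $K\not\subseteq S$ by (a) applied to $X$. Take $F=A-L-X$. Conversely, a branch glued at such an $S$ contains no link vertex, so it is a child. □

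Let $y_j(x)$ be the exponential generating function of branches at a fixed $j$-clique. For $|K|=j$ and $|L|=l$, bundles over $\mathcal S(K,L)$ have generating function
$$\Phi_{j,l}=\exp\sum_{i=1}^r\Big[\binom{j+l}{i}-\binom ji\Big]y_i.$$
A marked vertex of a branch lies in the link or in a child. Writing $\Phi=(\Phi_{j,1})_{j=1}^r$, Lemma 1 gives
$$y'=\Phi+My',\qquad M_{ji}=\sum_{\substack{1\le l\le r+1-j\\0\le i-l<j}}\binom j{i-l}\frac{x^l}{l!}\,\Phi_{j,l}.\tag{2}$$
All entries of $M$ are positive for $x>0$. The next lemma is close to the results of Castellví et al. (2023). We derive the form we need directly from (2).

**Lemma 2.** *The series $y_j$ have a common radius of convergence $\rho\in(0,\infty)$ and are finite at $\rho$. The matrix $M(\rho)$ has spectral radius $1$, and $y_j'(x)\asymp(\rho-x)^{-1/2}$ as $x\uparrow\rho$. In each class, the number of pieces on $m$ given labels, multiplied by $\rho^m/m!$, equals*
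$$c\,m^{-3/2}\big(1+c'/m+O(m^{-2})\big),\qquad c>0.\tag{3}$$

*Proof.* Since $M$ vanishes at $x=0$, equation (2) makes $y$ analytic near $0$. Let $\rho$ be the least radius of convergence. For $0<x<\rho$ we have $My'<y'$, so $M$ has spectral radius below $1$. Hence
$$1>M_{1r}M_{r1}\ge x^{r+1}e^{y_1+\dots+y_r}/r!,$$
and $\rho$ and $y(\rho)$ are finite.

The differential equation continues $y$ analytically through every point of $|x|=\rho$ at which $I-M$ is invertible. At a point $x\ne\rho$ of this circle, $\operatorname{Re}y_1(x)<y_1(\rho)$. Thus $|M(x)|<M(\rho)$ entrywise, and $I-M(x)$ is invertible. So $\rho$ is the only singularity on the circle, and $M(\rho)$ has spectral radius $1$.

The curve $(x,y(x))$ is a trajectory of the analytic vector field
$$\dot x=\det(I-M),\qquad \dot y=\operatorname{adj}(I-M)\,\Phi.$$
At $(\rho,y(\rho))$ the adjugate is positive, by the Perron–Frobenius theorem. There $\dot x=0$, $\dot y>0$, and $\ddot x=-\operatorname{tr}(\operatorname{adj}(I-M)\dot M)<0$. Near $\rho$, every $y_j$ and $\Phi_{j,l}$ is therefore a convergent power series in $\sqrt{1-x/\rho}$ with negative linear coefficient. Singularity analysis (Flajolet and Sedgewick 2009, Chapter VI) gives (3). □

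We call the quantity (3) the *weight* of size $m$. We write it as $a_j(m)$ or $a(m)$ for branches and $b(m)$ for bundles, with $a(0)=b(0)=1$. Let $\mu_j$ be the finite measure giving mass $\rho^m/m!$ to each branch on $\{1,\dots,m\}$, $m\ge1$, at a fixed $j$-clique.

Fix a small $\varepsilon>0$. Call a branch *tall* if some vertex lies in more than $n^{1/2+\varepsilon}$ of its descendants, or some descendant has a link of size more than $n^\varepsilon$. Call a probability *negligible* if it is $O(n^{-h})$ for every fixed $h$.

**Lemma 3.** *The size of the link has finite moments of all orders under $\mu_j$. A uniform branch of any size $m\le n$ is tall with negligible probability. The same holds for the branch $L\cup F$ of Lemma 1(b), when $F$ is uniform of any size at most $n-|L|$.*

*Proof.* Let $d$ count the neighbors in a piece of a fixed root vertex $z$. It bounds the size of the link. Let $Y_k(x)$ be the vector of generating functions of branches weighted by $d^k$, and assume $Y_0,\dots,Y_{k-1}$ are finite at $\rho$. Since $d$ adds over the branches of a bundle, bundles then have finite moments through order $k-1$.

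Mark a neighbor of $z$ and weight by $d^{k-1}$. If the mark lies in a child $X$, then $z\in S$ and $d(A)=|L|+d(X)+d(F)$. Expanding gives $Y_k\le M^*Y_k+O(1)$ for $x<\rho$, where $M^*$ keeps only the terms of $M(\rho)$ with $z\in S$. Some terms are omitted, so $M^*$ has spectral radius below $1$. Hence $Y_k(\rho)<\infty$.

Now take $x=\rho(1-1/n)$. By (2) and Lemma 2, $My'\le(1-c/\sqrt n)y'$, so the entries of $M^k$ are $O(e^{-ck/\sqrt n})$. By Lemma 1(c), branches with a distinguished generation-$k$ descendant in a given family are counted by $M^k$ times that family's generating vector. The total weight of tall branches at $x$ is therefore $\lesssim e^{-cn^\varepsilon}+\sqrt n\,n^{-h}$ for every $h$. Branches of size $m$ have total weight $\gtrsim n^{-3/2}$ at $x$, which proves the second claim. Finally, up to labels, the law of $L\cup F$ has density $O(n)$ with respect to a uniform branch. □

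**Changing the size of a uniform piece.** Set $\beta=5/8$. Within a class, let $\pi_m$ denote the mean over pieces of size $m$, where size $0$ means the empty piece. Define $\nabla_uf$ on pieces as before, for nonroot vertices $u$.

**Lemma 4.** *Let $p<2$ be sufficiently close to $2$, and let $1/p+1/q=1$. There is $C$ such that, for every class, every $m\ge1$, and every label-invariant function $f$ on its pieces of sizes $m$ and $m-1$,*
$$|\pi_mf-\pi_{m-1}f|\le(Cm^{-\beta})^{1/q}\,\|\nabla f\|,\qquad \|\nabla f\|^p=\pi_m\sum_u|\nabla_uf|^p.$$

*Proof.* For bounded $m$ it suffices to show that $\nabla f=0$ forces $f$ to be constant. By Dirac's fact, moving simplicial vertices turns any branch into a single link vertex with pendant neighbors. It turns any bundle into one-vertex branches at a fixed slot. So the claim holds for bounded $m$.

For large $m$ we use induction, treating branches before bundles at each size. All implicit constants below are independent of $C\ge1$.

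*Step 1: splitting at a mark.* Mark a uniform vertex. A bundle splits into the marked branch $X$ and a remaining bundle $F$. Its *type* is the slot of $X$, and we put $l=0$. A branch splits as in Lemma 1(c), with $X$ the marked child. Its type is $(l,S\cap K)$, where $l=|L|$. A mark $v$ in the link is assigned to the type with $L=S=\{v\}$, with $X$ empty.

A *cell* specifies the type $t$ and the sizes $s=|X|$ and $k=|F|$, where $s+k=N:=m-l$. In a cell, $X$ and $F$ are independent and uniform. Given the type, the cell has probability
$$g_N(k)=\max(s,1)\,a(s)\,b(k)/Z_N.$$
The expansions in the proof of Lemma 2 give $Z_N=cN^{-1/2}(1+c'/N+O(N^{-2}))$. The probability $P_m(t)$ of type $t$ thus has a positive limit, and $P_m(t)-P_{m-1}(t)=O(m^{-2})$. Writing $\pi_m^t$ for the mean given the type,
$$\pi_mf-\pi_{m-1}f=\sum_tP_{m-1}(t)(\pi^t_mf-\pi^t_{m-1}f)+\sum_t(P_m(t)-P_{m-1}(t))\,\pi_m^tf.\tag{4}$$

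*Step 2: a flow within one type.* Let $f_{s,k}$ be the mean of $f$ on a cell. Define $e_k$ by either of the equivalent formulas
$$g_N(k)e_k=\sum_{k'<k}\big(g_{N-1}(k')-g_N(k')\big),$$
$$g_N(k)(1-e_k)=\sum_{s'<s}\big(g_{N-1}(N-1-s')-g_N(N-s')\big).$$
Comparing coefficients gives
$$\pi^t_mf-\pi^t_{m-1}f=\sum_kg_N(k)\big[(1-e_k)(f_{s,k}-f_{s-1,k})+e_k(f_{s,k}-f_{s,k-1})\big].\tag{5}$$
Differences involving a nonexistent cell have coefficient zero and are omitted. By (3),
$$\frac{g_{N-1}(k)}{g_N(k)}=1+O\Big(\frac{k+1}{N^2}\Big)\ \ (k\le N/2),\qquad \frac{g_{N-1}(k-1)}{g_N(k)}=1+\frac3{2k}-\frac1{2N}+O(k^{-2}).$$
Hence $e_k=O(k^2/N^2)$ for $k\le N/2$, and $1-e_k=O(s/N)$ for $s\le N/2$. If $s/N\to\xi\in(0,1)$ and $\eta=1-\xi$, then
$$1-e_k\to\xi^{1/2}\eta^{3/2}\int_0^\xi\frac{1+z/2}{z^{1/2}(1-z)^{5/2}}\,dz=\xi(2-\xi)=1-\eta^2.$$

*Step 3: the cost of the flow.* Put $\gamma=2/3$. Give the vertices of $F$ weight $\gamma$ and those of $X$ weight $w=\gamma+(1-\gamma)m/s$. In a fixed piece, each vertex has average weight at most $1$ over the choice of mark, because a branch of size $s$ is marked with probability $s/m$.

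Apply the induction hypothesis to the differences in (5), and then Hölder's inequality with these weights. The first sum in (4) is at most $(1+O(m^{-2}))(Cm^{-\beta}\max_tJ_t)^{1/q}\|\nabla f\|$ in absolute value, where
$$J_t=\sum_kg_N(k)\Big[|1-e_k|^qw^{1-q}(s/m)^{-\beta}+|e_k|^q\gamma^{1-q}(k/m)^{-\beta}\Big].$$
The bracket is $1+O((k+1)/m)$ uniformly in $k$. Dominated convergence gives $J_t=1+(c_tI_q+o(1))m^{-1/2}$, where $c_t>0$ and
$$I_q=\int_0^1\Big[(1-\eta^2)^q\Big(\frac{\xi}{1-\gamma\eta}\Big)^{q-1}\xi^{-\beta}+\gamma^{1-q}\eta^{2q-\beta}-1\Big]\frac{d\xi}{\xi^{1/2}\eta^{3/2}}.$$

We check that $I_2<0$. Let $\sigma_i=\mathrm B(\frac{23}8,i-\frac12)/\mathrm B(\frac{23}8,\frac12)$, where $\mathrm B$ is the analytically continued beta function. Then $\sigma_0=-\frac{19}4$, $\sigma_1=1$, and $\sigma_{i+1}/\sigma_i=(8i-4)/(8i+19)$. Use $\mathrm B(\frac12,-\frac12)=0$ and
$$\frac{(1+\eta)^2}{1-\gamma\eta}=1+(2+\gamma)\eta+(1+\gamma)^2\sum_{i\ge2}\gamma^{i-2}\eta^i$$
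to obtain
$$\frac{I_2}{\mathrm B(\frac{23}8,\frac12)}=-\frac{19}4+\frac83+\frac32+\frac{25}9\sum_{i\ge2}\gamma^{i-2}\sigma_i.$$
The last sum is at most $\sigma_2+\gamma\sigma_3+\gamma^2\sigma_4+3\gamma^3\sigma_5<0.205$, so the right side is below $-0.01$. By continuity, $I_q<0$ for $q$ near $2$. The first sum in (4) is therefore at most
$$(1-c\,m^{-1/2})(Cm^{-\beta})^{1/q}\|\nabla f\|\tag{6}$$
in absolute value, for some $c>0$.

*Step 4: changing the type.* We join any two cells by $O(m)$ transfers, each of which shrinks one part by a vertex and grows another. First transfer all of $F$ into $X$. Then proceed according to the class.

- For a bundle, transfer $X$ into a branch at a fixed slot, unless it is already there. The intermediate bundles have exactly two branches.
- For a branch, choose $v\in L$ uniformly and transfer $X$ into a child at $\{v\}$, unless it is already there. Then delete the other vertices of $L$ one at a time, growing that child. The intermediate branches have a complete link and at most two children.

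The endpoint does not depend on the starting cell. Each intermediate law is that of a uniform marked piece conditioned on an event of probability $\gtrsim m^{-3/2}$, by (3). Each marked piece belongs to $O(1)$ of these events. The sizes $s$ of the parts being changed satisfy $\sum s^{-\beta}\lesssim m^{1-\beta}$. The induction hypothesis and Hölder's inequality give
$$|\pi_m^tf-\pi_m^{t'}f|\lesssim(Cm^{1-\beta})^{1/q}m^{3/(2p)}\|\nabla f\|.$$
The coefficients in the second sum of (4) add to zero and are $O(m^{-2})$. That sum is thus $O(m^{-1+1/(2p)})(Cm^{-\beta})^{1/q}\|\nabla f\|$. For large $m$ this is smaller than the saving in (6), which completes the induction. □

Write $D_U=\sum_{u\in U}(\nabla_uf)^2$. Let $U$ be a uniform piece of size $s\le n$. Let $\omega\in[n^{-2},1]$ be a random variable that equals $1$ outside an event of negligible probability. Hölder's inequality gives $\sum_{u\in U}|\nabla_uf|^p\le n^{1-p/2}D_U^{p/2}$ and
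$$(\mathbb ED_U^{p/2})^{2/p}\le\mathbb E[\omega D_U]\,\big(\mathbb E\,\omega^{-p/(2-p)}\big)^{(2-p)/p}\lesssim\mathbb E[\omega D_U].$$
Taking $p$ close enough to $2$ in Lemma 4, we obtain
$$(\pi_sf-\pi_{s-1}f)^2\lesssim n^\varepsilon s^{-\beta}\,\mathbb E[\omega D_U].\tag{7}$$
The same derivation applies when $f$ is also averaged over an independent remainder of the graph.

**Exploring a graph.** Let $T$ be $\emptyset$ or $\{1\}$. Order the vertices as follows: first a uniform vertex $o\notin T$, then $T$, then the rest in uniformly random order. Initially only $o$ is explored, and the only piece is the bundle $G-o$. We refine pieces in two ways.

- A *split* replaces a bundle by its branches. All bundles are split before the next vertex is processed.
- A *descent* occurs when the next vertex $w$ lies in a branch, with root $K_1$ say. Iterating Lemma 1 toward $w$ gives cliques $L_1,\dots,L_d=\{w\}$, roots $K_{i+1}$ with $L_i\subseteq K_{i+1}\subsetneq K_i\cup L_i$ for $i<d$, and bundles $F_i$ over $\mathcal S(K_i,L_i)$. The $L_i$ become explored, and the nonempty $F_i$ replace the branch.

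Let $\chi(G,o,P)$ be the probability, given $G$ and $o$, that $P$ occurs as a piece, with its specified root or pair $(K,L)$.

**Lemma 5.** *(a) For all $G$, $o$ and $u$, we have $\sum_{P\ni u}\chi(G,o,P)\lesssim\log n$.*

*(b) If $P\cap T=\emptyset$, then $\chi$ does not decrease when $P$ is replaced, in the same place, by a nonempty piece of at most the same size.*

*Proof.* (a) Let $H_k$ be the explored set after $k$ vertices have been processed. The components of $G-H_k$ have clique neighborhoods, so $H_k$ contains every induced path between its vertices. For $i<d$, a vertex of $L_i$ has nonadjacent neighbors in $K_i\setminus K_{i+1}$ and in $L_{i+1}$. Hence every simplicial vertex of $G[H_k]$ is among the first $k$ vertices. By the theorem of Farber and Jamison, $H_k$ is the union of the induced paths between the first $k$ vertices. In particular, it depends only on their set.

We now use backwards analysis (Seidel 1993). Condition on that set, and suppose $u\notin H_k$. The root of the branch containing $u$ is covered by at most $r$ such paths. This branch is new at step $k$ only if the $k$th vertex is one of their endpoints, which has probability at most $2r/(k-2)$ for $k\ge3$. Sum over $k$. Each branch containing $u$ produces at most one bundle containing $u$.

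(b) The branches of $P$ are glued along cliques of $G-P$. They neither join components of the unexplored part of $G-P$ nor change the neighborhoods of these components. So, until a vertex of $P$ is processed, the exploration makes the same descents as in $G-P$. The piece occurs exactly when its root has been explored, or its pair $(K,L)$ has appeared, before that time. Having fewer vertices in $P$ can only make this more likely. □

Set $\Lambda=n^{2-\beta+6\varepsilon}$.

**Lemma 6.** *(a) If $f:\Omega_n\to\mathbb R$ is label-invariant, then $\operatorname{Var}(f)\lesssim\Lambda\mathcal E(f)$.*

*(b) Every $f:\Omega_n\to\mathbb R$ satisfies $\mathbb Ef^2\lesssim\Lambda\mathcal E(f)+\mathbb E[f^2;\ 1\text{ is simplicial}]$.*

*Proof.* For (a), take $T=\emptyset$. For (b), take $T=\{1\}$ and replace $f$ by its root mean square over all relabelings that fix $1$. This preserves both expectations and, by the triangle inequality, does not increase the last sum in (1). In both cases $f$ now ignores the labels outside $T$.

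Explore a uniform $G$, revealing the explored graph and the vertex sets and places of the current pieces. Given this information, the pieces are independent and uniform. The conditional means of $f$ form a martingale that ends at $f$. In case (a) it starts at $\mathbb Ef$. We bound the sum of its expected squared increments.

*Step 1: eroding a piece.* Suppose a piece $P$ of size $m$, disjoint from $T$, is refined. Starting from the outcome, we move its vertices one at a time into a new branch $R$ at $\{o\}$.

- After a split, shrink the branches to nothing, one after another, in random order.
- After a descent, shrink $F_d$ to nothing, delete the vertices of $L_d$ in random order, and continue with $F_{d-1},L_{d-1},\dots,F_1,L_1$.

At *stage* $k$, the branch $R$ has size $k$ and the remainder $P'$ has size $m-k$. Every part specified only by its size is independent and uniform, and the labels of $P$ are spread uniformly over $P'\cup R$. Let $f_k$ be the mean of $f$ at stage $k$. Since $f_m$ does not depend on the outcome of the refinement, the expected squared increment is at most $\mathbb E(f_0-f_m)^2$. By Cauchy–Schwarz,
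$$(f_0-f_m)^2\lesssim\log n\sum_{k=1}^mk\,(f_{k-1}-f_k)^2.\tag{8}$$

For $k<m$, define the *active branch* $U$ as follows. After a split, it is the branch to be shrunk next. After a descent, it is what remains of $L_i\cup F_i$, for the last $i$ not yet removed. Let $V=R$ for $k\ge1$ and $V=\{o\}$ for $k=0$. Let $\omega$ contain a factor $1/n$ if $R$ is tall, and another factor $1/n$ if the refinement is a descent and $U$ is tall. By Lemma 3, $\omega\ne1$ with negligible probability.

Compare consecutive stages through the law on $n-1$ vertices between them, and apply (7) on both sides. Deleting a vertex of $L_i$ costs a single gradient and obeys the same bound. Thus stage $k$ contributes to (8) at most a constant times
$$n^{2\varepsilon}\,\mathbb E\big[\,\omega\,|V|\,\big(|U|^{-\beta}D_U+|V|^{-\beta}D_V\big)\big],\tag{9}$$
where the $U$ term is absent for $k=m$.

*Step 2: densities.* A *reading* of $G'\in\Omega_n$ is a way to recognize it as a stage. It specifies $o$, $R$, the piece $P'$ with its place, the branch $U$, and, for a descent, the remaining part of $L_i$. The expected number of stages that produce $G'$ with a given reading is
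$$\lesssim\frac{\chi\,\delta}{n|\Omega_n|}.$$
Here $1/n$ accounts for the choice of $o$, and $\chi$ is the probability that the original piece occurs. The factor $\delta$ is the probability that the erosion of a uniform piece produces the given labeled $P'$ and $R$ with this reading, divided by the probability of a single labeled piece of size $m$. If $P'\ne\emptyset$, Lemma 5(b) gives $\chi\le\chi(G'-R,o,P')$.

In computing $\delta$, the weights of the untouched parts cancel. What remains is the weight of the possible originals of the changed parts, divided by their present weight.

For a descent, let $s$ be the current size of the active bundle. It has lost some number $h$ of vertices. The other $k-h$ removed vertices formed a marked branch, possibly empty, and at most $r$ clique vertices. The mark has probability $1/m$. Hence
$$\delta\lesssim\frac{\sum_{h=0}^k(s+h+1)^{-3/2}(k-h+1)^{-1/2}}{m\,b(s)\,a_1(k)}\lesssim\frac{(s+1)^{-1/2}(k+1)^{-1/2}}{m\,b(s)\,a_1(k)}\lesssim\frac{|U||V|}m.$$

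For a split, let $s=|U|$. The branches already removed form a bundle, so
$$\delta\le\frac{\sum_{h=0}^ka(s+h)\,b(k-h)}{a(s)\,a_1(k)}\lesssim\frac{(s+k)^{-3/2}}{a(s)\,a_1(k)}\lesssim|U|^{3/2}.$$
In summary, $|V|\delta\lesssim\kappa|U||V|$, where $\kappa=1$ for a descent and $\kappa=\sqrt n$ for a split.

At the final stage $k=m$, we have $\delta\lesssim1$ by (3). A connected graph has $O(n)$ pairs $(o,R)$, as a spanning tree shows, and there are $O(n)$ places for the removed piece. So the final stages contribute $\lesssim n^{2-\beta+2\varepsilon}\mathcal E(f)$ in total.

*Step 3: counting readings.* For the other stages we claim that, for every $G'$ and all vertices $u,v$,
$$\sum_{\text{readings with }u\in U,\ v\in V}\chi\,\kappa\,\omega\lesssim n^{1+4\varepsilon}.\tag{10}$$

First choose $(o,R)$. Either $R=\emptyset$ and $o=v$, or $o$ separates $u$ from $v$ and $R$ is the component of $G'-o$ containing $v$. These branches $R$ are nested. Each smaller one, with root $o'$, is a descendant of each larger one: when we descend toward $o'$, none of its vertices enters a link, and it becomes a child once $o'$ does. Considering the largest $R$ that is not tall shows that at most $n^{1/2+\varepsilon}$ of them are not tall. The at most $n$ tall ones have weight $1/n$ each.

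Now fix $(o,R)$. By Lemma 5(a), the factors $\chi$ sum to $O(\log n)$ over all $P'\ni u$. For a split, $P'$ and $u$ determine $U$. For a descent, we must choose a descendant $U\ni u$ of $P'$ and a clique in its link. These links are disjoint, so there are $O(n)$ choices. Considering the largest such $U$ that is not tall shows that $U$ is tall in all but $O(n^{1/2+2\varepsilon})$ of them. Multiplying the three bounds proves (10).

Finally,
$$|U||V|\big(|U|^{-\beta}D_U+|V|^{-\beta}D_V\big)\le n^{1-\beta}\sum_{u\in U,\ v\in V}\big((\nabla_uf)^2+(\nabla_vf)^2\big).$$
With (10), the terms (9) therefore sum to
$$\lesssim n^{2\varepsilon}\cdot n^{-1}\cdot n^{1-\beta}\cdot n^{1+4\varepsilon}\cdot n\,\mathcal E(f)=\Lambda\mathcal E(f).$$
This proves (a).

*Step 4: the vertex $1$.* In case (b), we have bounded all increments after the descent to $1$. It remains to bound $\mathbb Ef_0^2$, where $f_0$ is the conditional mean just after that descent. Erode only the last bundle $F_d$. Let $U$ consist of $1$ and the remainder of $F_d$, which has size $s$.

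A reading is now determined by $(o,R)$. We may take $\chi=1$, and
$$\delta=\frac{b(s+k)}{b(s)\,a_1(k)}\lesssim|U|^{3/2}.$$
The count used for a split shows that the mean $f_*$ at the end of this erosion satisfies $\mathbb E(f_0-f_*)^2\lesssim\Lambda\mathcal E(f)$. At the end, $s=0$, so $\delta\lesssim1$ and vertex $1$ is simplicial. Summing $\delta/n$ over the $O(n)$ pairs $(o,R)$ shows that the final graph has bounded density on $\Omega_n$. Hence $\mathbb Ef_*^2\lesssim\mathbb E[f^2;\ 1\text{ is simplicial}]$. □

*Proof of the upper bounds in Theorem 1.* Let $f$ be a mean-zero eigenfunction for the second eigenvalue of $\mathsf P$. We show that $\mathbb Ef^2\lesssim\Lambda\mathcal E(f)$. If $f$ is label-invariant, this is Lemma 6(a). Otherwise some transposition changes $f$. Subtracting the transposed function gives another eigenfunction with the same eigenvalue. So we may assume that exchanging labels $1$ and $2$ negates $f$.

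For a connected admissible $H$ on $\{2,\dots,n\}$, let $H_z$ be $H$ with $1$ attached as a pendant vertex at $z$. Let $h(H)$ be the average of $f(H_z)$ over $z$. Pendant attachments are a constant fraction of all attachments, and $|\Omega_n|\asymp n|\Omega_{n-1}|$ by (3). Hence
$$\mathbb E[f^2;\ 1\text{ is simplicial}]\lesssim\mathcal E(f)+\mathbb Eh^2.\tag{11}$$

Next, $\mathcal E(h)\lesssim\mathcal E(f)$ by (1). Indeed, a move $H\to H'$ of a vertex $u$ gives a move $H_z\to H'_z$ whenever $z\ne u$. For $z=u$, use the path $H_u\to H_{z'}\to H'_{z'}\to H'_u$ with $z'\ne u$ uniform. Each move on $\Omega_n$ is used with total weight $O(1)$.

Define $\bar h$ from $h$ in the same way, by averaging over pendant attachments of $2$. Applying Lemma 6(b) and (11) first to $f$ and then to $h$ gives
$$\mathbb Ef^2\lesssim\Lambda\mathcal E(f)+\mathbb E\bar h^2.$$
In $\bar h$, the terms in which $1$ is not attached to $2$ cancel by antisymmetry. The remaining terms have total weight $1/(n-1)$, so Cauchy–Schwarz gives $\mathbb E\bar h^2\lesssim n^{-1}\mathbb Ef^2$. This term is absorbed by the left side.

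Thus $t_{\rm rel}\lesssim n\Lambda=n^{19/8+6\varepsilon}$. Since $\log|\Omega_n|=O(n\log n)$ and $\varepsilon$ is arbitrary, both upper bounds follow. □

**The lower bound.** We use an auxiliary continuous-time process on branches $A$ at a fixed $j$-clique, considered up to labels. Every simplicial vertex of $A$ is deleted at rate $1$. Every clique of size at most $r$ that meets $A$ receives a new simplicial vertex at rate $\rho$. The branch dies when it becomes empty, at time $\tau$.

The total rate is $O(|A|)$, so the process does not explode. It is reversible for the finite measure $\mu_j$ and can reach the empty state from anywhere, so $\tau<\infty$ almost surely. Put
$$\varphi_j(t)=\int\mathbb P_A(\tau>t)\,d\mu_j(A).$$
These functions are positive and continuous, and they decrease to $0$. Let $\ell$ and $\nu$ be positive left and right eigenvectors of $M=M(\rho)$ with $\ell\cdot\nu=1$, and set $\psi=\ell\cdot\varphi$.

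Let $\mathbf N_i(A)$ count the $i$-cliques in the union of $K$ and the link that meet the link and do not contain $K$. These are the possible roots of children. We have $\mathbf N_1\ge1$. Lemma 1(b) gives $\int\mathbf N_i\,d\mu_j=M_{ji}$, and by Lemma 3 all moments of $\mathbf N$ are finite.

Given the link, each possible root of size $i$ carries an independent Poisson process of children with intensity $\mu_i$. While a child at $S$ is alive, no vertex of $S\setminus K$ is simplicial. The children therefore evolve as independent copies of the process, and the branch outlives all of them.

**Lemma 7.** *As $t\to\infty$, we have $\varphi(t)=\psi(t)\nu+O(\psi(t)^2)$, and $\psi(t)\gtrsim t^{-\theta}$ for every $\theta\in(\alpha,1/2)$.*

*Proof.* Let $t_1<\dots<t_{I+1}=t$. The following events are disjoint, and each implies $\tau>t$.

- Some initial child is alive at time $t$.
- For a given $i\le I$, the last initial child dies in $(t_i,t_{i+1}]$, and a noninitial child present at time $t_i$ is alive at time $t$.

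To compute the measure of the second event, start from time $t_i$. By reversibility, the past and the future are independent runs from a state with law $\mu_j$. At a root of size $k$, the children with age above $x$ and remaining life above $x'$ have intensity $\varphi_k(x+x')$. Hence
$$\varphi_j(t)\ge\int\Big[1-e^{-\mathbf N\cdot\varphi(t)}+\sum_ie^{-\mathbf N\cdot\varphi(t_{i+1})}\big(1-e^{-\mathbf N\cdot(\varphi(t_i)-\varphi(t_{i+1}))}\big)\big(1-e^{-\mathbf N\cdot(\varphi(t-t_i)-\varphi(t))}\big)\Big]d\mu_j.\tag{12}$$
Dropping the sum gives $(I-M)\varphi\ge-O(\psi^2)$ in every coordinate. Since $\ell\cdot(I-M)\varphi=0$, it follows that $(I-M)\varphi=O(\psi^2)$. This proves the first claim.

Suppose the second claim fails. Then there are arbitrarily large $t$ such that $\psi(t')\ge(t/t')^\theta\psi(t)$ for all $t'\in[1,t]$. Fix levels $\lambda_1>\dots>\lambda_{I+1}=1$, and choose $t_i$ with $\psi(t_i)=\lambda_i\psi(t)$. For large such $t$ we have $t_i\ge t\lambda_i^{-1/\theta}$, and so
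$$\psi(t-t_i)\ge(1-\lambda_i^{-1/\theta})^{-\theta}\,\psi(t).$$
Multiply (12) by $\ell_j$ and sum over $j$. The linear terms cancel. Divide by $\psi(t)^2\sum_j\ell_j\int(\mathbf N\cdot\nu)^2d\mu_j$ and let $t\to\infty$ along these times. This gives
$$\sum_i(\lambda_i-\lambda_{i+1})\big[(1-\lambda_i^{-1/\theta})^{-\theta}-1\big]\le\frac12.$$
Taking the supremum over the levels,
$$\frac12\ge\int_1^\infty\big[(1-\lambda^{-1/\theta})^{-\theta}-1\big]\,d\lambda=1-\frac{\Gamma(1-\theta)^2}{\Gamma(1-2\theta)}.$$
The right side is strictly increasing in $\theta$ and equals $1/2$ at $\alpha$. This contradicts $\theta>\alpha$. □

*Proof of the lower bound in Theorem 1.* Let $\zeta=n^{-1/2+\varepsilon}$, and choose $t_1<t_2$ with $\psi(t_1)=2\zeta$ and $\psi(t_2)=\zeta$. By Lemma 7, $t_1\ge t_0:=c\,\zeta^{-1/\theta}$, and the event $t_1<\tau\le t_2$ has $\mu_1$-measure $\asymp\zeta$.

We first show that such branches stay small. Let $z_k$ be the vector with entries $\int|A|^k\,\mathbb P_A(\tau\le t_2)\,d\mu_j$. We claim that $z_k\lesssim\zeta^{1-2k}$ for every $k\ge1$.

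The event $\tau\le t_2$ requires all initial children to die by time $t_2$. Given the link, this has probability $e^{-\mathbf N\cdot\varphi(t_2)}\le e^{-c\zeta}$. Conditionally on it, the children at a root of size $i$ are Poisson with intensity $\mathbb P_X(\tau\le t_2)\,d\mu_i(X)$. Write $|A|$ as the size of the link plus the sizes of the children, and expand the $k$th power. By induction on $k$,
$$z_k\le e^{-c\zeta}Mz_k+O(\zeta^{2-2k}).$$
The same inequality holds when the integrals are restricted to sizes below any bound, so we may assume $z_k$ is finite. Multiplying by $\ell$ proves the claim.

By Markov's inequality, the event $\{|A|>n/2,\ \tau\le t_2\}$ has negligible measure. By reversibility, the measure of runs with $\tau\le t_2$ that exceed size $n/2$ before time $t_0$ is at most $1+nt_0$ times as large. It is therefore negligible too. So the process, killed also on exceeding size $n/2$, survives until $t_0$ with measure $\gtrsim\zeta$. Its least Dirichlet eigenvalue is then $O(\log n/t_0)$. That is, some nonzero $g\ge0$, supported on sizes $1,\dots,\lfloor n/2\rfloor$, satisfies
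$$\int\sum_u(\nabla_ug)^2\,d\mu_1\lesssim\frac{\log n}{t_0}\int g^2\,d\mu_1.$$

Define $f(G)=\big(\sum_Ag(A)^2\big)^{1/2}$, where $A$ ranges over the components of $G-1$. Since $b(n-1-s)\asymp b(n-1)$ for $s\le n/2+1$, we have $\mathbb Ef^2\asymp\int g^2d\mu_1$. Also $f=0$ when $G-1$ is connected, which has probability $a_1(n-1)/b(n-1)\gtrsim1$. Hence $\operatorname{Var}(f)\gtrsim\int g^2d\mu_1$.

In $\mathcal E(f)$, replacing the average $f(G-u)$ by any other function of $G-u$ can only increase the value. Use the formula defining $f$ when $u\ne1$, and zero when $u=1$. This gives $\mathcal E(f)\lesssim\int\sum_u(\nabla_ug)^2d\mu_1$. Therefore
$$t_{\rm rel}\gtrsim\frac{n\,t_0}{\log n}\asymp\frac{n^{1+(1/2-\varepsilon)/\theta}}{\log n}.$$
Taking $\theta$ close to $\alpha$ and $\varepsilon$ small completes the proof. □
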